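\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Parallel dynamics of symmetrically diluted Ising neural networks at finite connectivity: absence of chaos, and a critical overlap at extensive load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The zero-temperature parallel dynamics of the symmetrically diluted Hebbian network with binary neurons is studied for all times. The thermodynamic limit is taken first, at finite mean connectivity $C$. We show that the exact feedback from a branch of the network, viewed as a function of the entire trajectory that drives it, is a discrete random variable. It follows that, for every $C\ge1$ and every number $p$ of patterns, the mean damage caused by reversing one neuron of a noisy initial state grows more slowly than any exponential. The same holds for the amplification of the initial overlap $m_0$. For $2^{p-1}>C$ the linear response at $m_0=0$ is bounded in time. For $p=\lceil\alpha C\rceil$, any $\alpha>0$ and $C$ large, we prove $|m(t)|\le e^{c(\alpha)C}m_0$ at all times. Recall therefore requires a strictly positive critical overlap, however small the load $\alpha$.
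\end{abstract}

\section{Introduction}

For asymmetrically diluted Hebbian networks the parallel dynamics at zero temperature is known for all times \cite{DGZ}. In the limit of large connectivity $C$ at load $\alpha=p/C$, the overlap obeys $m(t+1)=\erf(m(t)/\sqrt{2\alpha})$. For $\alpha<2/\pi$ an arbitrarily weak cue thus grows exponentially until the pattern is recalled. The dynamics is also chaotic, in that neighbouring trajectories separate \cite{DGZ,D}.

With symmetric dilution a neuron feels its own past through its neighbours, and much less is known. The first time steps were computed in \cite{WS}. Boll\'e, Jongen and Shim \cite{BJS} proposed a recursive scheme for all steps, and used five of them to study how retrieval depends on the initial overlap. For binary neurons their fixed-point equation is that of the asymmetric model. The scheme was later found to be a short-memory approximation \cite{BBV}. Neighbouring trajectories were studied within a related approximation in \cite{GSZ}, and numerically for the infinite-range spin glass in \cite{GDM}.

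At finite $C$ there are exact recursions \cite{H,NB,KM}, but their size grows exponentially with time. Every neuron is known to end in a cycle of length at most two \cite{GO,BCOTT}. This does not say how the cycle depends on the initial state. The closest result on basins of attraction known to us is due to Kanoria and Montanari \cite{KM}. It concerns majority dynamics, that is, a single pattern, on regular trees of degree $3$, $5$ and $7$, where a recursive bound shows that a small bias does not lead to consensus. Degrees growing like a power of the system size are treated in \cite{GS}.

Here we obtain long-time results for binary neurons, with the thermodynamic limit taken first. For every finite $C\ge1$ and every $p$, neither the mean damage nor the overlap is amplified exponentially. For $2^{p-1}>C$ the linear response to the cue stays bounded. At extensive load and large finite $C$ the overlap never exceeds a fixed multiple of its initial value, so that weak cues are never recalled. This multiple grows with $C$. In the limit $C\to\infty$ of \cite{BJS} we retain a bound $e^{ct/\log t}$ on the amplification, which excludes the exponential instability of $m=0$ suggested by the fixed-point equation.

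The method rests on the observation that a wave of flips locks a pair of neurons behind it. Combined with the sparseness of small subgraphs of a random graph, this shows that a branch of the network eventually stops sending anything new, whatever is done to it. At extensive load we add an estimate of how much a neuron can learn about the pattern while few neurons flip. Following posterior means through a local algorithm is familiar from reconstruction on trees, see for instance \cite{JKLM}.

Section \ref{s:mod} defines the model and states the results. Section \ref{s:rec} analyses the feedback. Section \ref{s:nb} treats neighbouring trajectories and weak cues at arbitrary load, and Section \ref{s:ext} the critical overlap at extensive load. Section \ref{s:con} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\section{The model}\label{s:mod}

There are $N$ neurons $\sigma_i=\pm1$ and $p\ge1$ patterns whose entries $\xi_i^\mu$ are independent fair signs. Each pair of neurons is connected independently with probability $C/N$, where $C\ge1$. The dynamics is
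\begin{equation}\label{dyn}
\sigma_i(t+1)=\sign h_i(t),\qquad h_i(t)=\frac1C\Big(\sum_{j\sim i}J_{ij}\sigma_j(t)+\frac12\Big),\qquad J_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .
\end{equation}
The term $1/2$ only resolves ties. We write $\xi=\xi^1$. The variables $\xi_i\sigma_i(0)$ are i.i.d.\ with mean $m_0\in[0,1)$, and independent of the graph and the patterns.

For $N\to\infty$ the neighbourhood of a typical neuron converges to a Galton--Watson tree with root $o$ and Poisson($C$) offspring. At fixed $t$, site averages converge to expectations on this tree, and we work there from now on. The overlap is $m(t)=\E[\xi_o\sigma_o(t)]$. The \emph{damage} $D(t)$ is the mean number of neurons whose state at time $t$ changes when $\sigma_o(0)$ is reversed.

\begin{theorem}\label{T1}
Let $C\ge1$, $p\ge1$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] For each $m_0\in[0,1)$ there is $A<\infty$ such that $D(t)\le Ae^{\epsilon t}$ for all $t$.
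\item[(b)] There is $A<\infty$ such that $|m(t)|\le Am_0e^{\epsilon t}$ for all $t$ and $m_0$.
\item[(c)] If $2^{p-1}>C$, then the derivative $\partial m(t)/\partial m_0$ at $m_0=0$ is bounded in $t$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
For every $\alpha>0$ there are $c,C_0<\infty$ such that, for $C\ge C_0$, $p=\lceil\alpha C\rceil$, all $m_0$ and all $t\ge2$,
\[
|m(t)|\le m_0\exp\big(c\min\{C,\ t/\log t\}\big).
\]
\end{theorem}

On a tree the products $\xi_u^\mu\xi_v^\mu$ along the edges are independent fair signs. Hence the couplings are i.i.d. Given the couplings, the products $\xi_u\xi_v$ are independent, with
\begin{equation}\label{rel}
\E[\xi_u\xi_v\,|\,J]=J_{uv}/p .
\end{equation}
We call the couplings, thresholds and initial states the \emph{marks} of the tree. They are i.i.d.\ in two representations:
\begin{itemize}
\item[(I)] for any $m_0$, after the change of variables $\sigma_v\to\xi_v\sigma_v$, $J_{uv}\to\xi_u\xi_vJ_{uv}$, which turns the threshold $1/2$ into $\xi_v/2$;
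\item[(II)] for $m_0=0$, in the original variables.
\end{itemize}
For $p=1$, (I) is majority dynamics with ties resolved by fixed random preferences.

A function or set is \emph{covariant} if it is obtained from the tree and i.i.d.\ variables on it by a measurable rule that does not refer to the root. The \emph{density} of a covariant set $U$ is $\Prob(o\in U)$. We use the mass transport principle \cite{AL}: $\E\sum_vF(o,v)=\E\sum_vF(v,o)$ for covariant $F\ge0$.

A site $v$ \emph{flips} at time $t\ge2$ if $\sigma_v(t)\ne\sigma_v(t-2)$. Let $K(t)$ be the mean number of flips of $o$ up to time $t$.

\begin{lemma}\label{Lflip}
For all $C$ and $p$, $K(\infty)<\infty$. In the setting of Theorem \ref{T2}, $K(t)\le c(\alpha)\min\{C,t/\log t\}$. Moreover, there is an absolute constant $c_1$ such that $m(t)\ge m_0-c_1\sqrt{p/C}$ for all $t$ whenever the right side is positive.
\end{lemma}

The last statement shows that at small load the network does retain strong cues.

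\begin{lemma}\label{Lsp}
For $\kappa>1$ put $\gamma(\kappa)=\big[(2e)^{-1}(2\kappa/eC)^{\kappa}\big]^{1/(\kappa-1)}$. A covariant set $U$ of density less than $\gamma(\kappa)$ satisfies $\E[\deg_U(o);\,o\in U]\le2\kappa\,\Prob(o\in U)$. Here $\deg_U$ counts the neighbours in $U$.
\end{lemma}

\section{Recursive scheme for the feedback}\label{s:rec}

We use either representation. Add a term $Jy(t)/C$ to the field of the root, where $|J|\le p$ is an integer and $y$ is any sequence of signs. The \emph{response function} $S$ maps $(J,y)$ to the resulting trajectory of the root. Its restriction $S(t)$ to times at most $t$ depends on the marks down to depth $t$.

The subtrees at the children $j$ of the root have response functions $S^{(j)}$. These are independent copies of $S$, independent of the couplings $J_j$ to the root. Furthermore
\begin{equation}\label{rec}
S(t+1)\ \text{is a function of the marks of $o$ and of}\ \big(J_j,S^{(j)}(t)\big)_j .
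\end{equation}
This is the dynamic cavity recursion of \cite{H,NB,KM}, written for all inputs at once. Although $S$ ranges over an uncountable space, we have the following.

\begin{theorem}\label{T3}
For all $C\ge1$, $p\ge1$ and $m_0\in[0,1)$, the law of $S$ is carried by a countable set.
\end{theorem}

We need some terminology. The pairs $(v,t)$ fall into two \emph{classes}, according to the parity of $t$ plus the depth of $v$. The two classes do not interact.

A flip of $u$ at time $t-1$ \emph{triggers} a flip of its neighbour $v$ at time $t$ if $J_{uv}\sigma_u(t-1)\sigma_v(t)>0$. Every flip at a time $t\ge3$ has a trigger, because the field has moved in its direction. A chain of triggers never turns back, since a site cannot flip in the same direction at times $t-2$ and $t$.

A directed edge from a \emph{tail} $v$ to a \emph{head} $v'$ defines a \emph{branch}: the component of $v$ after the edge is cut, with $v'$ regarded as the parent of $v$. An \emph{input} is a trajectory imposed on $v'$. A flip in the branch is an \emph{echo} if it is triggered by the parent of the flipping site, and \emph{spontaneous} otherwise. A flip that triggers the parent is spontaneous. So a spontaneous flip of $v_0$ at time $t$ has a \emph{ray}: a descending path $v_0,v_1,\dots,v_{t-2}$ in which $v_j$ flips spontaneously at time $t-j$.

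Put $R=p+2$. The children of $v_0,\dots,v_{2R-1}$ that are not on the ray are called \emph{side children}. The next lemma says that a path cannot be used twice without their help.

\begin{lemma}\label{Llock}
Under some input, let $v_0$ flip spontaneously at time $t$, and fix a ray. Suppose that $2\le s\le t-2R$ and that no side child flips spontaneously during $[s,t)$. Then $v_R$ has no flip of the same class during $[s+R,t-R)$.
\end{lemma}

\begin{proof}
Suppose it has one, at time $t'$, and follow triggers backwards for $R$ steps. No side child triggers its parent, so we stay on the ray. We obtain a path $x_0,\dots,x_R=v_R$, with $x_0\in\{v_0,v_{2R}\}$, in which $x_i$ flips at time $t'-R+i$.

Change the signs of the spins so that all these flips are to $+$. The coupling $w_i$ between $x_{i-1}$ and $x_i$ then lies in $\{1,\dots,p\}$. Hence $w_{i+1}\ge w_i$ for some $1\le i\le p$.

We claim that, in this class, $x_i$ and $x_{i+1}$ remain $+$ up to time $t$. As long as they do, compare the field on each with the field that made it flip. Side children have flipped only as echoes of that flip, which raises the field. For $x_{i+1}$, the neighbour $x_i$ is still $+$, and $x_{i+2}$ was $-$. For $x_i$, the flip of $x_{i+1}$ has added $2w_{i+1}/C$, while $x_{i-1}$ can remove at most $2w_i/C$. So neither field has decreased, and the claim follows.

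But $x_i=v_j$ for some $j$, and $v_j$ flips at the later time $t-j>t'-|j-R|$. This is a contradiction.
\end{proof}

Fix a large time $T$. Call a directed edge \emph{$t$-excitable} if its tail flips spontaneously at a time in $[T,t]$ under some input that agrees, up to time $T$, with the true trajectory of its head. Let $V_t$ be the set of tails of such edges, and $V=\bigcup_tV_t$. A \emph{bush} is a copy of the infinite $3$-regular tree in which every edge is replaced by a path of length at most $4R$.

\begin{lemma}\label{Lbush}
For some $T$, almost surely $V$ contains no bush.
\end{lemma}

\begin{proof}
Call a site a \emph{seed} if the ball of radius $8R$ around it has more than $B$ sites, or contains a site that flips in the true dynamics at a time $\ge T-2R$. Let $\delta$ be the density of seeds and put $\gamma=\gamma(1+1/4B)$. Then $\gamma\ge e^{-cB}$ with $c=c(C)$, whereas the size of the ball has all exponential moments. By Lemma \ref{Lflip} we can choose first $B>7R$ and then $T>2R+3$ so that $9B^2\delta<\gamma$. We claim:
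\begin{itemize}
\item[$(*)$] If an edge is $t$-excitable and its tail $v_0$ is not a seed, then a descending path of fewer than $2R$ edges, all $(t-1)$-excitable, leads from $v_0$ to a site with two $(t-1)$-excitable child edges.
\end{itemize}
We may assume that the flip of $v_0$ occurs at time $t$. Take a ray. Up to time $T$ the branch follows the true dynamics, so $t>T+2R$, for otherwise the flip of $v_{2R}$ would make $v_0$ a seed.

Suppose no side child flips spontaneously in $[T,t)$. Influence travels one edge per step, so $v_R$ follows its true trajectory up to time $T+R$. By Lemma \ref{Llock}, and since $v_0$ is not a seed, it does so in the relevant class at all times before $t-R$. Then the flip of $v_{R+1}$ is a true flip, which is impossible. So some side child does flip spontaneously, and $(*)$ follows.

Next we show by induction that the density $\nu_t$ of $V_t$ is at most $8B\delta$. The argument resembles those that bound small infected sets in bootstrap percolation \cite{CFKR}. By mass transport, the non-seeds within distance $4R$ of a covariant set have at most $B$ times its density. We have $\nu_{T-1}=0$, and $(*)$ gives $\nu_t\le\delta+B\nu_{t-1}<\gamma$.

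Call a site of $V_t$ a \emph{fork} if three paths in $V_t$ leave it through different neighbours and end at seeds. Let $U$ be the union of the paths in $V_t$ with seeds at both ends. On $U$ we have $\deg_U-2\ge1_{\rm fork}-2\cdot1_{\rm seed}$. By Lemma \ref{Lsp}, forks have density at most $2\delta+\nu_t/2B$.

Iterating $(*)$ shows that below every $t$-excitable edge there is a descending path in $V_t$ to a seed. Take a non-seed in $V_t$, and let $f,f'$ be the two child edges given by $(*)$. Either the tail of $f$ is a seed, or $(*)$ applied to $f$ gives a fork, whose third path runs back through $f$ and down $f'$. So every site of $V_t$ is within distance $4R$ of a seed or a fork. Therefore $\nu_t\le\delta+B(3\delta+\nu_t/2B)$, which gives $\nu_t\le8B\delta$.

Finally let $U'$ be the union of all bushes in $V$. Its density is less than $\gamma$, and $\deg_{U'}\ge2$ on $U'$. A site of degree $2$ in $U'$ is joined through sites of degree $2$, in at most $4R$ steps, to a site of some degree $k\ge3$. The latter is reached by at most $4Rk$ sites, and $1+4Rk\le13R(k-2)$. Mass transport and Lemma \ref{Lsp} give
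\[
\Prob(o\in U')\le13R\,\E[\deg_{U'}(o)-2;\,o\in U']\le\frac{13R}{2B}\,\Prob(o\in U').
\]
Hence $U'$ has density zero and is almost surely empty.
\end{proof}

\begin{lemma}\label{Llast}
Almost surely, every directed edge has a finite time after which its tail does not flip spontaneously under any input.
\end{lemma}

\begin{proof}
First consider a fixed input $y$ that has no flips after some time $n\ge1$. The head side of an edge is a copy of the tree, independent of the branch. With positive probability it is the complete binary tree of depth $n$, with all couplings equal to $p$ and initial state $y(j)$ at depth $j$. In that tree inner sites copy their children and leaves copy their parents. The head therefore follows $y$, whatever the branch does. By Lemma \ref{Lflip} the tail flips finitely often. Almost surely this holds for all branches and all such $y$.

Now fix a directed edge $e$. Call $e$, or an edge in its branch, \emph{restless} if inputs at $e$ can make its tail flip spontaneously at arbitrarily late times. For a restless edge, one path $v_0,\dots,v_{2R}$ starts a ray for infinitely many of these times, and its edges are restless.

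Suppose no edge from a side child is restless. Then Lemma \ref{Llock} applies with one fixed $s$. It shows that $v_{R+1}$ flips at arbitrarily late times under inputs with no flips from time $s+R$ on, the other class being irrelevant. There are finitely many such inputs, so this contradicts the first paragraph.

Thus below every restless edge, at depth less than $2R$, there is a site with two restless child edges. If $e$ is restless, the tails of the restless edges at depth greater than $T+1$ contain a bush. The input at $e$ cannot reach that depth by time $T$, so this bush lies in $V$. Lemma \ref{Lbush} excludes it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Call a site \emph{quiet} if under no input from its parent it flips spontaneously at a time $\ge s$. By Lemma \ref{Llast}, almost surely all sites at depths $1,\dots,R$ are quiet for large $s$. There are countably many finite marked trees, so it suffices to prove the following for $w\le p$.

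\emph{Two trees that agree down to depth $s+w+2$, and whose sites at depths $1,\dots,w+2$ are quiet, respond identically to all $(J,y)$ with $|J|\le w$.}

We use induction on $w$ and fix a class. Children with $|J_j|<w$ respond identically, by induction. Call the other children heavy. Until a heavy child flips at a time $\ge s$, its own children do not flip after time $s$. So the roots and the heavy children evolve identically in the two trees up to and including the first such flip.

That flip is an echo of a flip of the root, and adds at least $2w/C$ to the field in favour of the root's new state. Other children can only add to this, and the input can remove at most $2w/C$. So in both trees the root never flips again in this class.
\end{proof}

\section{Neighbouring trajectories and weak cues}\label{s:nb}

By Theorem \ref{T3}, late information comes from rare branches. Since branches are independent, it almost always comes from one child at a time. The next lemma makes this precise. We write $X^{(j)}$ for the copy of a variable $X$ in the subtree at $j$.

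\begin{lemma}\label{Lq}
Let $q\ge2$ and $\epsilon>0$, and let $a(J)$ be a function with $|a|\le1$. There are $T$ and $c$ such that every martingale $X_t$ for the filtration generated by $S(t)$ satisfies, for $t\ge T$,
\[
\Big\|\sum_ja(J_j)X_t^{(j)}\Big\|_q\le\big[(C\,\E|a|^q)^{1/q}+\epsilon\big]\|X_t\|_q+c\|X_T\|_q .
\]
\end{lemma}

\begin{proof}
Let $\delta\le1/2$. Let $G$ be the event that the realised value of $S$ has conditional probability at least $1-\delta$ given $S(T)$. By Theorem \ref{T3} and martingale convergence, $\Prob(G^c)\le\delta$ for large $T$. Split $X_T=\E[X_t|S(T)]$ into the contribution of the realised value and the rest. H\"older's inequality gives, on $G$,
\[
|X_t|\le2|X_T|+2\delta^{1-1/q}\,\E[|X_t|^q\,|\,S(T)]^{1/q}.
\]
So the children for which $G$ holds contribute at most $2\|\deg o\|_q(\|X_T\|_q+\delta^{1-1/q}\|X_t\|_q)$ to the norm.

The number $Z$ of remaining children is Poisson with mean at most $C\delta$. By H\"older's inequality and the identity $\E[ZF(Z)]=\E Z\,\E F(Z+1)$, the $q$-th moment of their contribution is at most $C\,\E|a|^q\,\|X_t\|_q^q\,\E(1+Z)^{q-1}$. The last factor tends to $1$ as $\delta\to0$.
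\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $s_z=(\sigma_z(0)-m_0)/(1-m_0^2)$, and let $a_z$ be the product of $a(J_e)$ along the path from $o$ to $z$. Define
\[
U_t=\sum_{{\rm depth}(z)\le t}a_zs_z,\qquad X_t=\E[U_t\,|\,S(t)] .
\]
This is a martingale, and by (\ref{rec}), $X_{t+1}=\E[s_o+\sum_ja(J_j)X_t^{(j)}\,|\,S(t+1)]$. Lemma \ref{Lq} gives, for $t\ge T$,
\begin{equation}\label{grow}
\|X_{t+1}\|_q\le\big[(C\,\E|a|^q)^{1/q}+\epsilon\big]\|X_t\|_q+c .
\end{equation}
Also $|\E[\sigma_o(t)U_t]|\le\|X_t\|_q$, since $\sigma_o(t)$ is a function of $S(t)$.

(a) Use (I) and $a=\sign J$, with $a(0)=0$. On a tree all couplings can be made nonnegative by changing signs of spins. Hence $\sigma_o(t)$ is nondecreasing in $a_z\sigma_z(0)$, and does not depend on $\sigma_z(0)$ if $a_z=0$. Averaging $\sigma_o(t)a_zs_z$ over $\sigma_z(0)$ therefore gives the indicator that reversing $\sigma_z(0)$ changes $\sigma_o(t)$. By mass transport $D(t)=\E[\sigma_o(t)U_t]$. Now take $q$ large and $\epsilon$ small in (\ref{grow}).

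(c) Use (II) and $a=J/p$. The derivative equals $\E[\sigma_o(t)\sum_z\xi_o\xi_z\sigma_z(0)]$, summed over depths at most $t$. By (\ref{rel}) this is $\E[\sigma_o(t)U_t]$. As $q\to\infty$, $C\,\E|a|^q\to C2^{1-p}<1$. So the bracket in (\ref{grow}) can be made less than $1$.

(b) Use (I), with norms taken at $m_0=0$. Let $1+X_t$ be the density of the law of $S(t)$ at $m_0$ with respect to its law at $0$, and let $x_t=\|X_t\|_q$. Then $X_t$ is a martingale and $|m(t)|\le x_t$, because the overlap vanishes for $m_0=0$. Balls have all exponential moments, so $x_t\le cm_0$ for $t\le T$. By (\ref{rec}),
\[
1+X_{t+1}=\E\Big[(1+m_0\sigma_o(0))\prod_j(1+X_t^{(j)})\,\Big|\,S(t+1)\Big].
\]
For $x_t\le1$, independence shows that the terms other than $1+\sum_jX_t^{(j)}$ have norm at most $c(m_0+x_t^2)$. Put $\rho=C^{1/q}+2\epsilon$. By Lemma \ref{Lq}, $x_{t+1}\le\rho x_t+c'm_0$ as long as $x_t\le\epsilon/c$. Hence $x_t\le Am_0\rho^t$ up to and including the first time that $x_t$ exceeds $\epsilon/c$. From then on $|m(t)|\le1\le(cA/\epsilon)m_0\rho^t$. Finally, $\rho$ can be taken arbitrarily close to $1$.
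\end{proof}

\section{The critical overlap at extensive load}\label{s:ext}

Let $p=\lceil\alpha C\rceil$ with $C$ large. In this section the constants $c$ depend only on $\alpha$. We prove
\begin{equation}\label{main}
|m(t)|\le m_0\exp\big[c\,(1+K(t))\big].
\end{equation}
Together with Lemma \ref{Lflip} this gives Theorem \ref{T2}. We use the original variables.

\subsection*{What a neuron knows}

Put $r_e=|J_e|/p$. Then $\E r_e^8\le105/p^4\le c/C^4$. Call an edge \emph{weak} if $r_e\le1/2$. The other edges have probability at most $2e^{-p/8}$, so they join the sites into finite \emph{blocks}. For a block $a$ let $n_a$ be its size, $d_a$ the number of weak edges at it, and $\Delta_a=d_a+Cn_a$. For the block of the root, each fixed moment of $n_a$ and of $\Delta_a/C$ is bounded uniformly in large $C$.

Give the sites independent variables $\tau_v$, uniform on $(0,1)$. We say that $v$ \emph{announces} $\sigma_v(k)$ at time $k+\tau_v$. The \emph{environment} $\omega$ consists of the tree, all $r_e$ and $\tau_v$, and the values of $J_{uv}$ and $\xi_u\xi_v$ inside blocks. We write $\Prob_\omega$ and $\E_\omega$ for conditioning on $\omega$.

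Given $\omega$, the pattern on a block $a$ is described by one fair sign $\zeta_a$, and these signs are independent. By (\ref{rel}), the coupling on a weak edge $e$ between $a$ and $b$ is described by a sign $\varepsilon_e$ with law $(1+r_e\varepsilon_e\zeta_a\zeta_b)/2$. Let $Q_e$ be the law obtained by making this one sign fair. Then
\begin{equation}\label{dens}
1/2\le d\Prob_\omega/dQ_e\le3/2 .
\end{equation}

The \emph{record} $\mathcal H_e(s)$ consists of $\varepsilon_e$ and the announcements of both ends of $e$ up to time $s$. Let $\mathcal G_a(s)$ consist of the initial states in $a$ and the records of all weak edges at $a$.

Each side of $e$ computes its announcements from its own data and the earlier record. So the event that the record takes a given value prescribes $\varepsilon_e$, an event $A_e$ on the tail side, and an event on the head side. This is the rectangle property of communication complexity \cite{KN}. In particular, under $Q_e$ the two sides are independent given the record.

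For a weak edge $f$ directed from $b$ into $a$ put
\[
M_f=\E_{Q_f}[\zeta_b\,|\,\mathcal H_f],\qquad Y_f=r_f\varepsilon_fM_f .
\]
Let $\vartheta_a$ be the mean of $\zeta_a$ given the initial states in $a$, so that $|\vartheta_a|\le n_am_0$. Given $\zeta_a$, a possible value of $\mathcal G_a$ has probability
\begin{equation}\label{lik}
2^{-n_a}(1+\zeta_a\vartheta_a)\prod_{f\text{ into }a}\tfrac12\,\Prob_\omega(A_f)\,(1+\zeta_aY_f).
\end{equation}
For a set $I$ of weak edges into $a$ define
\[
X(I)=\tanh\Big(\artanh\vartheta_a+\sum_{f\in I}\artanh Y_f\Big),\qquad u(I)=n_a^4m_0^4+\E_\omega\Big(\sum_{f\in I}Y_f^2\Big)^2 .
\]
We write $X_a,u_a$ when $I$ contains all these edges. For $e$ directed out of $a$, we write $X_e,u_e$ when $I$ omits only the reversed edge $\bar e$. By (\ref{lik}),
\[
X_a=\E_\omega[\zeta_a|\mathcal G_a],\qquad X_e=\E_{Q_e}[\zeta_a|\mathcal G_a],\qquad M_e=\E_{Q_e}[X_e|\mathcal H_e].
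\]

\begin{lemma}\label{Lsum}
$\E_\omega X(I)^4\le c\,u(I)$, and $\E_\omega\max_{e\text{ out of }a}X_e^4\le c\,u_a$.
\end{lemma}

\begin{proof}
Condition on $\zeta_a$. The variable $Y_f$ changes only when the tail of $f$ announces, and the announcement partitions $A_f$. By (\ref{lik}), $1/(1+\zeta_aY_f)$ is a martingale for $\mathcal G_a(s)$. So is $N_f=Y_f/(1+\zeta_aY_f)$, which starts at $0$.

The $N_f$ change at distinct times, fixed by $\omega$. Changing the signs of the increments of a martingale in a deterministic way increases its $L^4$ norm by a factor at most $3$ \cite{B}. Attach independent signs to the $N_f$ and average over them. This gives $\|\sum_IN_f\|_4\le c\|V^{1/2}\|_4$, where now $V=\sum_IY_f^2$.

Since $|Y_f|\le1/2$, we have $|\artanh Y_f-N_f|\le3Y_f^2$. Hence $|X(I)|\le|\vartheta_a|+|\sum_IN_f|+\min(1,3V)$, and $\min(1,3V)\le\sqrt{3V}$. The second claim follows from $|X_e|\le|X_a|+|Y_{\bar e}|$.
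\end{proof}

\subsection*{Intervals with few flips}

Fix $\beta\le1/8$, to be chosen below, and let $C\ge2/\beta$. The announcement of $\sigma_v(k)$ is \emph{new} if $k\le1$ or if it is a flip. The mean number of new announcements of $o$ is continuous in time. So $[0,t]$ can be cut into at most $1+(2+K(t))/\delta$ intervals, in each of which $o$ makes a new announcement with probability at most $\delta$.

Consider one interval $(s',s]$. Unprimed quantities refer to time $s$, and primed ones to $s'$. A weak edge is \emph{active} if one of its ends makes a new announcement in the interval. It is \emph{exceptional} if it is active or if $q_e=Q_e(\text{active}\,|\,\mathcal H_e')>\beta^{1/3}$.

By (\ref{dens}), Markov's inequality, mass transport and Cauchy--Schwarz, the mean number of exceptional edges at $o$ is at most $12C\beta^{-1/3}\sqrt\delta$. Let $U_0$ be the set of sites with more than $3\beta C$ of them. We choose $\delta=\delta(\beta)$ so that $U_0$ has density less than $\beta^2/11\le\gamma(\beta C)$.

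Let $U_{k+1}$ consist of the sites of $U_k$ with more than $3\beta C$ neighbours in $U_k$. By Lemma \ref{Lsp} the densities decrease by a factor $2/3$ at each stage, so every site drops out. Let a site \emph{own} its exceptional edges to sites that drop out no earlier than itself. Then every exceptional edge has an owner, and a block $a$ owns at most $3\beta Cn_a$ edges. Put
\[
\pi_f=\E_\omega[X_f^4;\ f\text{ is owned by its tail}],\qquad g_f=r_f^4\,(u_f'+\beta u_f+\pi_f).
\]
In what follows the constants $c$ do not depend on $\beta$.

\begin{lemma}\label{Lwin}
For every set $I$ of weak edges into $a$, $\ u(I)\le n_a^4m_0^4+c\Delta_a\sum_{f\in I}g_f$.
\end{lemma}

\begin{proof}
If $f$ is not active, its record at time $s$ is determined by that at time $s'$. Then $(1-q_f)M_f=M_f'-\E_{Q_f}[X_f1_{\rm active}|\mathcal H_f']$. If $f$ is not exceptional, H\"older's inequality gives
\[
|M_f|\le2|M_f'|+2\beta^{1/4}\,\E_{Q_f}[X_f^4|\mathcal H_f']^{1/4}.
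\]
By (\ref{dens}), Lemma \ref{Lsum} and Cauchy--Schwarz, these edges contribute at most $c\,d_a\sum_Ir_f^4(u_f'+\beta u_f)$ to $u(I)$.

Let $1_f$ indicate that $f$ is exceptional, and let $\psi=\sum_IY_f^21_f$. Under $Q_f$, the variables $\psi$ and $X_f$ are independent given $\mathcal H_f$. Moreover $M_f^2\le\E_{Q_f}[X_f^2|\mathcal H_f]$. With (\ref{dens}) we obtain
\[
\E_\omega\psi^2=\sum_I\E_\omega[\psi Y_f^21_f]\le3\,\E_\omega\Big[\psi\sum_Ir_f^2X_f^21_f\Big].
\]
Hence $\E_\omega\psi^2\le9\,\E_\omega(\sum_Ir_f^2X_f^21_f)^2$. Split this sum into the edges owned by $a$ and the others, which are owned by their tails. Cauchy--Schwarz on each part gives
\[
\E_\omega\psi^2\le c\beta Cn_a\sum_Ir_f^4u_f+c\,d_a\sum_Ir_f^4\pi_f .\qedhere
\]
\end{proof}

\subsection*{Summation over the network}

Write $[F]$ for the mean of the sum of $F_f$ over the weak edges with head $o$. If $a$ is the block of $o$, mass transport gives
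\[
[F]=\E\Big[n_a^{-1}\sum_{f\text{ into }a}F_f\Big]=\E\Big[n_a^{-1}\sum_{f\text{ out of }a}F_f\Big].
\]
A \emph{weight} $W_f\ge0$ is a function of the environment on the head side of $f$, which is an independent copy of $\omega$. Define $\|g\|=\sup[Wg]$, the supremum being over weights with $\E W^2\le1$. It is finite, because $g_f\le c(n^4+d^2)$, where $n$ and $d$ refer to the tail block.

Fix such a weight and a block $a$. For $f$ out of $a$ and $h$ into $a$ put
\[
b_f=r_f^4W_f,\qquad\Gamma^2=\sum_fb_f^2,\qquad\Gamma_h^2=\sum_{f\ne\bar h}b_f^2 .
\]
Let $f_1$ maximise $b_f$. The bound on ownership and Lemma \ref{Lsum} give
\[
\sum_fb_f\pi_f\le c\,b_{f_1}u_{f_1}+c\sqrt{\beta\Delta_a}\;\Gamma_{\bar f_1}u_a .
\]
Now apply Lemma \ref{Lwin} to $u_f$ and $u_a$, and to $u_f'$ with the quantities $g'$ of the previous interval. For the first interval $g'=0$. Note that $u_f$ does not involve $g_{\bar f}$. We have $\Gamma_{\bar f_1}\le\Gamma_h$ for all $h$, and $b_{f_1}\le\Gamma_h$ for $h\ne\bar f_1$. Also $\sum_{f\ne\bar h}b_f\le\sqrt{\Delta_a}\,\Gamma_h$ and $\beta\Delta_a\ge1$. Therefore
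\[
\sum_{f\text{ out of }a}W_fg_f\le c\,m_0^4n_a^4\Delta_a^{1/2}\Gamma+c\sum_{h\text{ into }a}\Delta_a^{3/2}\Gamma_h\,\big(g_h'+\sqrt\beta\,g_h\big).
\]
Given $n_a$ and $d_a$, each $b_f^2$ has mean at most $c/C^4$. Hence $\Delta_a^{3/2}\Gamma_h$ is a weight for $h$ with second moment at most $c$. The first term has mean at most $cm_0^4/C$. Averaging and taking the supremum over $W$, we get
\[
\|g\|\le c\,m_0^4/C+c\,\|g'\|+c\sqrt\beta\,\|g\| .
\]
Choose $\beta=\beta(\alpha)$ with $c\sqrt\beta\le1/2$. After $k$ intervals we then have $C\|g\|\le m_0^4e^{ck}$.

Finally let $a$ be the block of $o$. The state $\sigma_o(t)$ is determined by $\omega$ and $\mathcal G_a(t)$, so $|m(t)|\le\E|X_a|$ at time $t$. By Lemmas \ref{Lsum} and \ref{Lwin},
\[
m(t)^4\le c\,m_0^4+c\,[n\Delta g]\le c\,m_0^4+cC\|g\| ,
\]
where $n$ and $\Delta$ refer to the head block. This proves (\ref{main}) and Theorem \ref{T2}.

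\section{Concluding remarks}\label{s:con}

At finite connectivity the feedback due to symmetry has a simple long-time structure. Almost surely a finite part of each branch fixes its response to all inputs at all times, in the sense of the proof of Theorem \ref{T3}. As a result there is no exponential damage spreading at any finite connectivity, and at extensive load weak cues are not recalled. Symmetric and asymmetric dilution thus have qualitatively different basins, although they lead to the same fixed-point equation in \cite{BJS}. The proofs use zero temperature through the finiteness of the number of flips. At positive temperature, Glauber dynamics does recover a strong planted signal from any initial state in related models \cite{LMRRW}.

Several questions remain open. Theorem \ref{T1} excludes neither power-law growth of the damage nor, for small $p$, recall after a time much longer than $\log(1/m_0)$. Our lower bound on the critical overlap vanishes as $C\to\infty$. By (\ref{main}) it would be uniform if $K(\infty)$ were bounded in $C$. We have not treated times that grow with $N$, or neurons with more than two states.

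\section*{Appendix: Proofs of the auxiliary lemmas}

Both proofs use the random graph on $N$ sites with independent marks on its sites and edges. In particular we put $J_{ij}=\xi_i\xi_j+Z_{ij}$, where the $Z_{ij}$ are independent sums of $p-1$ fair signs. This graph has the same limit tree, and averages of local functions converge in probability to their expectations on the tree.

\subsection*{A1: The number of flips}

We use the Lyapunov function of \cite{GO}, in the averaged form of \cite{BCOTT}:
\[
L(t)=\E\big[\sigma_o(t+1)h_o(t)+\sigma_o(t)/2C\big].
\]
By the symmetry of the couplings and mass transport,
\begin{equation}\label{lyap}
L(t)-L(t-1)=2\,\E\big[|h_o(t)|;\ o\text{ flips at time }t+1\big].
\end{equation}
For fixed configurations $\sigma,\sigma'$ with overlaps $m,m'$, the sum $(CN)^{-1}\sum_i\sum_{j\sim i}J_{ij}\sigma_i'\sigma_j$ has mean $mm'+o(1)$. With probability tending to one there are at most $CN$ edges. Apply Bernstein's inequality to the dilution and Hoeffding's inequality to the $Z_{ij}$. On that event, a deviation larger than a suitable absolute constant times $\sqrt{p/C}$ has probability at most $8^{-N}$. A union bound over the $4^N$ pairs gives
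\[
|L(t)-m(t)m(t+1)|\le c_1\sqrt{p/C}.
\]
Since $|h_o|\ge1/2C$, (\ref{lyap}) yields $K(\infty)\le2C(1+c_1\sqrt{p/C})$. Also $L(t)\ge L(0)\ge\E[\xi_oh_o(0)]=m_0$. Hence $m(t)m(t+1)\ge m_0-c_1\sqrt{p/C}$, which gives the last claim of Lemma \ref{Lflip}.

Now let $p=\lceil\alpha C\rceil$ with $C$ large, and let $1/C\le\epsilon<1$. Fix a configuration and a set of $xN\le N/2$ sites, and condition on the edges inside this set. The fields on the set are then independent. Except with probability $c/C$, each contains a sum of at least $(p-1)C/4$ independent signs divided by $C$. So each lies in $[-\epsilon,\epsilon]$ with probability at most $c\epsilon$. The union bound over configurations and sets is $4^N(c\epsilon)^{xN}$. It follows that $\Prob(|h_o(t)|\le\epsilon)\le c/\log(1/\epsilon)$.

By (\ref{lyap}), $K(t)\le ct/\log(1/\epsilon)+c/\epsilon$. For $t\le C^2$ take $\epsilon=t^{-1/2}$. For larger $t$ use $K(\infty)\le cC\le c\sqrt t$. \qed

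\subsection*{A2: Small sets}

The mean number of sets of $j=xN$ sites that span at least $\kappa j$ edges is at most $[(e/x)(eCx/2\kappa)^\kappa]^j$. For $x\le\gamma(\kappa)$ this equals $[\frac12(x/\gamma)^{\kappa-1}]^j$, and the sum over these $j$ tends to zero. So with high probability every set of at most $\gamma N$ sites has mean internal degree at most $2\kappa$. This proves Lemma \ref{Lsp} for sets defined by a rule of finite radius.

A general covariant set $U$ is a limit in probability of such sets $U'$. The corresponding left sides in the lemma differ by at most $2\,\E[\deg o;\ o\in U\triangle U']$, which tends to zero. \qed

\end{document}
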